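# A Dimension-Free Evolution Equation for Optimal Control Computation from Almost Every Initial Guess

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **An evolution equation is derived that solves the optimality conditions $F(z)=0$ directly in a separable Hilbert space. It is autonomous, uses only $F$ and $F'$ at the current point, and has the same form in every dimension. Suppose that $F$ is coercive, of class $(S)_+$, and twice continuously differentiable with bounded derivatives. It is proved that the equation reaches the solution set from almost every Gaussian initial guess, and that the probability of needing a variation time longer than $\tau$ is at most $e^{-\tau}$. Neither convexity, monotonicity nor nondegeneracy is assumed. This yields Pontryagin extremals for two classes with quadratic control cost: differential games with additive controls and data with bounded derivatives, and control-affine problems with terminal constraints that obey an a priori bound along a homotopy. After Galerkin and Euler discretization, the bound on the number of steps does not depend on the dimension. Moreover, a topological obstruction to arbitrary initial conditions is established. For general residuals in $d\ge2$ unknowns, no locally Lipschitz equation that uses finitely many derivatives and auxiliary variables, and points inward at the boundary of its domain, converges from every initial state.**

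## I. INTRODUCTION

Optimal Control Problems (OCPs) rarely have closed-form solutions. They are computed either by direct methods, which discretize and then optimize, or by indirect methods, which solve the Pontryagin conditions [1]. Both kinds depend on an initial guess, and much of the practical effort goes into finding one from which the computation converges [2].

The Variation Evolving Method (VEM) of Zhang and coauthors [3]-[5] aims to remove this dependence. The unknown functions move along a variation time $\tau$ under an Evolution Partial Differential Equation (EPDE), which is integrated as an Initial-value Problem (IVP). The first evolution equation decreases the squared residual of the optimality conditions. Ref. [4] gives its compact form, interprets it as a Newton type mechanism, and asserts convergence from arbitrary initial conditions. The argument requires the squared residual to have no critical points other than the solutions. This can fail (see [6] for least-squares residuals in general), and Example 1 below has a stable false equilibrium. Global convergence results are available for special structures, such as a cost to descend without terminal constraint [7], or monotonicity [8]. The question raised by the VEM therefore remains. Is there one evolution equation in function space that finds a solution whenever the standard existence theory provides one?

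The question has a long history in finite dimensions. The global Newton flow of Branin [9] and Smale [10] converges from almost every point of a suitable boundary, but may fail on an open set of interior points [11]. Probability-one homotopies [12] and related processes [13][14] allow interior starting points, but their equations depend on the point chosen. Restrictions on equations that use only local information were found in [15][16]. For finite games there are obstructions to stable convergence to the whole equilibrium set [17][18], and there are convergent dynamics built from the complete game [19][20].

This paper answers the question for smooth coercive residuals of class $(S)_+$ with bounded derivatives. The class includes the smooth maps of Schauder type, that is, the identity plus a map with relatively compact range.

- Theorem 1 gives an explicit equation that reaches the solution set from almost every Gaussian initial condition. We know of no earlier autonomous local equation with this property in infinite dimensions.
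- Theorem 2 applies it to differential games with additive controls, and to terminally constrained OCPs with an a priori bound.
- Theorem 3 shows that, for inward-pointing local equations in finite dimensions $d\ge2$, "almost every" cannot be replaced by "every" on this class of residuals.
- Theorem 4 gives a discrete implementation whose step size and step count are independent of the Galerkin dimension.

The limits satisfy the first-order conditions and need not be minimizers. No polynomial complexity bound is claimed.

The proof makes volume increase instead of making a functional decrease. This idea is Rantzer's dual Lyapunov principle [21]. Flows with constant divergence and sinks at the zeros of a function also occur in [22]. The Gaussian Jacobian used below is due to Ramer [23], its form for flows to Cruzeiro [24], and its use in degree theory to Getzler [25]. Our equation is obtained by averaging the homotopy paths of [12] over all starting points.

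Section II establishes the dual principle in Hilbert space. Section III derives the equation and proves the main results. Section IV gives examples, and Section V treats the connections to iteration methods.

## II. Preliminaries

### A. Infinite-dimensional dual Lyapunov theory

Let $\mathbb H$ be a real separable Hilbert space, of finite or infinite dimension. The gain $K$ is any operator with an orthonormal eigenbasis $e_i$ such that

$$Ke_i=k_ie_i,\qquad k_1\ge k_2\ge\dots>0,\qquad \operatorname{tr}K=\sum_i k_i<\infty. \tag{1}$$

Let $P_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$. For $b\in\mathbb H$, let $\gamma_b$ be the law of $b+\sum_i\sqrt{k_i}\,\xi_ie_i$, where the $\xi_i$ are independent standard normal variables. Write $\gamma=\gamma_0$. Every nonempty open set has positive $\gamma_b$-measure. The measures $\gamma_b$ and $\gamma_{b-P_nb}$ have the same null sets, since they differ by a shift in finitely many coordinates.

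**Definition 1**: Let $\mathbb U\subset\mathbb H$ be open, let $w\in C^1(\mathbb U,\mathbb H)$, and consider

$$\frac{\mathrm dz}{\mathrm d\tau}=Kw(z). \tag{2}$$

The lifetime $T(z)$ in $\mathbb U$ is the supremum of the times up to which the solution starting at $z$ exists and stays in $\mathbb U$.

**Definition 2**: The divergence of (2) with respect to $\gamma_b$ is

$$\operatorname{div}_b w(z)=\operatorname{tr}\big(Kw'(z)\big)-\langle w(z),z-b\rangle. \tag{3}$$

**Lemma 1**: If $\operatorname{div}_b w\ge\kappa>0$ in $\mathbb U$, then $\gamma_b\{z\in\mathbb U:T(z)>\tau\}\le e^{-\kappa\tau}$ for all $\tau\ge0$.

**Proof**: Let $z^n(s)$ be the solution of $\mathrm dz/\mathrm ds=KP_nw(z)$ starting at $z$, and let $T_n(z)$ be its lifetime in $\mathbb U$. This equation moves only the first $n$ coordinates. For fixed values of the others, its divergence with respect to the Gaussian density of the first $n$ is

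$$\delta_n(z)=\operatorname{tr}\big(KP_nw'(z)\big)-\langle P_nw(z),z-b\rangle .$$

Its time-$\tau$ map is injective, and the image has measure at most one. Liouville's formula, integrated over the remaining coordinates, therefore gives

$$\int_{\{T_n>\tau\}}\exp\Big(\int_0^\tau\delta_n(z^n(s))\,\mathrm ds\Big)\,\mathrm d\gamma_b(z)\le1. \tag{4}$$

Fix $z$ with $T(z)>\tau$. Its orbit $z(s)$, $0\le s\le\tau$, is compact, so $w$ and $w'$ are bounded on a tube of positive radius around it. On that tube $KP_nw\to Kw$ uniformly, because $\|K-KP_n\|\to0$. By Gronwall's inequality, $T_n(z)>\tau$ for large $n$, and $z^n(s)\to z(s)$ uniformly.

Since $KP_n\to K$ in trace norm and $P_n\to I$ strongly, $\delta_n(z^n(s))$ converges boundedly to $\operatorname{div}_bw(z(s))\ge\kappa$. Fatou's lemma in (4) gives $e^{\kappa\tau}\gamma_b\{T>\tau\}\le1$. ■

### B. Determinant and adjugate

We use the following properties of the Fredholm determinant [26, Chs. 3 and 5]. The function $\det(I+Y)$ is entire on the trace class operators, and it vanishes exactly when $I+Y$ is not invertible. Its derivative in the direction $Y_1$ is $\operatorname{tr}(\operatorname{adj}(I+Y)Y_1)$. Here the adjugate is an entire function with values in the bounded operators, and it equals $\det(I+Y)(I+Y)^{-1}$ when the inverse exists. With $s_i$ denoting singular values,

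$$|\det(I+Y)|\le\prod_i(1+s_i(Y)),\qquad\|\operatorname{adj}(I+Y)\|\le\prod_i(1+s_i(Y)).$$

For matrices, the second bound holds because the norm of the adjugate is the product of all singular values of $I+Y$ except the smallest. The general case follows by finite-rank approximation.

Put $\Delta(s)=\prod_i(1+sk_i)$. For a bounded operator $X$ we have $s_i(XK)\le\|X\|k_i$. Thus, for $\|X\|\le L$ and $\sigma\ge0$,

$$|\det(I+\sigma XK)|,\quad\|\operatorname{adj}(I+\sigma XK)\|,\quad\|D_X\operatorname{adj}(I+\sigma XK)\|\ \le\ \Delta\big(\sigma(L+1)\big). \tag{5}$$

The last bound is Cauchy's estimate on a disc of radius one. Dominated convergence in $\sum_i s^{-1}\log(1+sk_i)$ gives

$$\log\Delta(s)=o(s)\qquad(s\to\infty). \tag{6}$$

## III. The Evolution Equation for OCP

### A. Problem definition

The time interval $[t_0,t_f]$ is fixed, all data are smooth, and the controls belong to $L^2$.

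**Problem 1**: Consider the performance index

$$J=\varphi(x(t_f))+\int_{t_0}^{t_f}\Big(\ell(x,t)+\tfrac12|u|^2\Big)\mathrm dt \tag{7}$$

subject to

$$\dot x=f(x,t)+B(x,t)u,\qquad x(t_0)=x_0,\qquad g(x(t_f))=0\in\mathbb R^q, \tag{8}$$

where $f$ and $B$ grow at most linearly in $x$. Find a normal extremal of $J$.

Let $H=\ell+\frac12|u|^2+\lambda^{\mathrm T}(f+Bu)$. As in the compact form of [4], the unknown is $z=(u,\mu)\in L^2\times\mathbb R^q$, where $\mu$ is the terminal multiplier. The state is integrated forward, and the costate backward from

$$\dot\lambda=-H_x,\qquad\lambda(t_f)=\varphi_x+g_x^{\mathrm T}\mu. \tag{9}$$

The normal extremals are the zeros of the residual

$$F(z)=\big(u+B^{\mathrm T}\lambda,\ g(x(t_f))\big). \tag{10}$$

**Problem 2**: Consider $N\ge1$ players with performance indices and dynamics

$$J_i=\varphi_i(x(t_f))+\int_{t_0}^{t_f}\Big(\ell_i(x,t)+\tfrac12|u_i|^2\Big)\mathrm dt,\qquad\dot x=f(x,t)+\sum_{i=1}^NB_i(t)u_i,\qquad x(t_0)=x_0. \tag{11}$$

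The $x$-derivatives of $f,\ell_i,\varphi_i$ of orders one to three are bounded. Find $z=(u_1,\dots,u_N)$ at which every $J_i$ is stationary in $u_i$.

These extremals are the zeros of

$$F(z)=\big(u_i+B_i^{\mathrm T}\lambda_i\big)_{i=1}^N,\qquad\dot\lambda_i=-f_x^{\mathrm T}\lambda_i-(\ell_i)_x,\qquad\lambda_i(t_f)=(\varphi_i)_x. \tag{12}$$

They are open-loop Nash equilibria when each $J_i$ is convex in $u_i$. For $N\ge2$ the residual is in general not a gradient, so there is no cost to descend.

### B. The general formulation

Let $F:\mathbb H\to\mathbb H$, and let $\mathbb S=F^{-1}(0)$ be the solution set. We use the following conditions.

- **(A1)** $F$ is $C^2$, with $\|F'\|\le L$ and $\|F''\|\le L$.
- **(A2)** $F$ is coercive: $\langle F(z),z\rangle/\|z\|\to\infty$ as $\|z\|\to\infty$.
- **(A3)** $F$ is of class $(S)_+$: if $z_j\rightharpoonup z$ weakly and $\limsup_j\langle F(z_j),z_j-z\rangle\le0$, then $z_j\to z$ in norm.

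Conditions (A2) and (A3) are standard hypotheses of nonlinear existence theory [27]. Condition (A3) holds whenever $F-I$ is compact, that is, maps bounded sets to relatively compact sets. Indeed,

$$\|z_j-z\|^2=\langle F(z_j),z_j-z\rangle+\langle z_j-F(z_j)-z,\ z_j-z\rangle,$$

and compactness makes the last term tend to zero.

To motivate the equation, consider the homotopy $z+\sigma KF(z)=a$, with $\sigma\ge0$. The signed density of the pull-back of $\gamma$ under $z\mapsto z+\sigma KF(z)$, relative to $\gamma$, is

$$\Lambda(\sigma,z)=E(\sigma,z)\det\big(I+\sigma F'(z)K\big), \tag{13}$$

where

$$E(\sigma,z)=\exp\Big(-\sigma\langle F(z),z\rangle-\frac{\sigma^2}{2}\langle F(z),KF(z)\rangle\Big). \tag{14}$$

The homotopy path through $z$ has velocity $-K(I+\sigma F'K)^{-1}F$. We multiply this velocity by the density and integrate over $\sigma$. Both the starting point $a$ and the homotopy parameter disappear, and the result is the evolution equation

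$$\boxed{\ \frac{\mathrm dz}{\mathrm d\tau}=Kw(z),\qquad w(z)=-\int_0^\infty E(\sigma,z)\,\operatorname{adj}\big(I+\sigma F'(z)K\big)F(z)\,\mathrm d\sigma\ } \tag{15}$$

on $\mathbb H\setminus\mathbb S$. A solution that starts in $\mathbb S$ is taken to be constant. The proofs use only the formulas (13)-(15).

We measure the error by

$$r(z)=\max\big\{\langle F(z),z\rangle,\ \|K^{1/2}F(z)\|\big\}. \tag{16}$$

This function is continuous, nonnegative, and zero exactly on $\mathbb S$. By (A2), fix $R\ge2$ such that $\langle F(z),z\rangle\ge1+\|z\|$ for $\|z\|\ge R$. Then

$$r(z)\le1\quad\Longrightarrow\quad\|z\|<R. \tag{17}$$

**Lemma 2**: Assume (A1) and (A2). Then $w$ is $C^1$ on $\mathbb H\setminus\mathbb S$. For each $0<\varepsilon\le1$ there are $M_\varepsilon,d_\varepsilon>0$ such that

i) $\|w\|\le M_\varepsilon$ and $\|w'\|\le M_\varepsilon$ on $\{r\ge\varepsilon/2\}$;

ii) the closed ball of radius $d_\varepsilon$ about any point of $\{r\ge\varepsilon\}$ lies in $\{r\ge\varepsilon/2\}$.

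The constants depend only on $\varepsilon,L,R$ and on upper bounds for $\|F(0)\|$ and the sequence $(k_i)$.

**Proof**: Write $\rho=1+\|z\|$, and let $c$ denote constants with the stated dependence. Then $\|F(z)\|\le c\rho$. Suppose that $r(z)\ge\varepsilon/2$. There are three cases.

- If $\|z\|\ge R$, then $E\le e^{-\sigma\rho}$.
- If $\|z\|<R$ and $\langle F,z\rangle\ge\varepsilon/2$, then $E\le e^{-\sigma\varepsilon/2}$.
- If $\|z\|<R$ and $\|K^{1/2}F\|\ge\varepsilon/2$, then $E\le\exp(c\sigma-\sigma^2\varepsilon^2/8)\le c\,e^{-\sigma}$.

In the last two cases $\rho\le1+R$. Hence $E\le c\,e^{-2\eta\sigma\rho}$ in all cases, with $\eta=\varepsilon/(4+4R)$. By (6), $\Delta(\sigma(L+1))\le c\,e^{\eta\sigma}$. Also, the gradient of $\log E$ with respect to $z$ is

$$-\sigma(F'^*z+F)-\sigma^2F'^*KF,$$

whose norm is at most $c(\sigma+\sigma^2)\rho$.

Let $y(\sigma,z)=E\operatorname{adj}(I+\sigma F'K)F$ be the integrand in (15). The bounds above and (5) give

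$$|\Lambda|\le c\,e^{-\eta\sigma\rho},\qquad\|y\|\le c\rho\,e^{-\eta\sigma\rho},\qquad\|D_zy\|\le c\rho\,(1+\sigma\rho+\sigma^2\rho)\,e^{-\eta\sigma\rho}. \tag{18}$$

The integrals of these bounds over $\sigma\ge0$ are bounded uniformly in $\rho\ge1$. They also justify differentiation under the integral on each open set $\{r>\varepsilon/2\}$. This proves the regularity of $w$ and i).

Finally, $r$ is Lipschitz on the ball of radius $R+1$, with some constant $c$. By (17), the choice $d_\varepsilon=\min\{1,\varepsilon/(2c)\}$ gives ii). ■

The next identity is the reason for the form of (15).

**Lemma 3**: Assume (A1) and (A2). Then $\operatorname{div}_0w=1$ on $\mathbb H\setminus\mathbb S$.

**Proof**: Fix $z\notin\mathbb S$, and put $Q=I+\sigma F'K$. The function $\sigma\mapsto\det Q$ is entire and equals one at $\sigma=0$. So $Q$ is invertible outside a discrete set of values of $\sigma$. Where it is invertible, put $v=Q^{-1}F$. Then $y=\Lambda v$, and

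$$\frac{\operatorname{div}_0y}{\Lambda}=D\log E\,[Kv]+D\log|\det Q|\,[Kv]+\operatorname{tr}(Kv')-\langle v,z\rangle, \tag{19}$$

where $D$ and the prime denote derivatives in $z$.

Differentiating $Qv=F$ in a direction $h$ gives $Qv'h=F'h-\sigma F''[h,Kv]$. Therefore

$$\operatorname{tr}(Kv')=\operatorname{tr}(KQ^{-1}F')-\sigma\operatorname{tr}\big(KQ^{-1}F''[\,\cdot\,,Kv]\big).$$

The derivative of the determinant gives

$$D\log|\det Q|\,[Kv]=\sigma\operatorname{tr}\big(KQ^{-1}F''[Kv,\cdot\,]\big).$$

All these traces exist because $K$ is of trace class. Since $F''$ is symmetric, the terms containing it cancel:

$$D\log|\det Q|\,[Kv]+\operatorname{tr}(Kv')=\operatorname{tr}(Q^{-1}F'K)=\partial_\sigma\log|\det Q|. \tag{20}$$

Next, use $\sigma F'Kv=F-v$ and the symmetry of $K$ to obtain

$$\begin{aligned}D\log E\,[Kv]&=-\sigma\langle F'Kv,z\rangle-\sigma\langle F,Kv\rangle-\sigma^2\langle F'Kv,KF\rangle\\&=\langle v,z\rangle-\langle F,z\rangle-\sigma\langle F,KF\rangle\\&=\langle v,z\rangle+\partial_\sigma\log E.\end{aligned} \tag{21}$$

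Substituting (20) and (21) into (19) shows that $\operatorname{div}_0y=\partial_\sigma\Lambda$ for almost every $\sigma$. By (18), the divergence commutes with the integral and $\Lambda(\sigma,z)\to0$ as $\sigma\to\infty$. Thus

$$\operatorname{div}_0w=-\int_0^\infty\partial_\sigma\Lambda\,\mathrm d\sigma=\Lambda(0,z)=1.\qquad\blacksquare$$

**Theorem 1**: Assume (A1)-(A3), and let $K$ be any gain (1). Let $T(z_0)$ be the lifetime in $\mathbb H\setminus\mathbb S$ of the solution of (15) starting at $z_0$, with $T=0$ on $\mathbb S$. Then $\mathbb S$ is nonempty and compact, and the following statements hold.

i) $\gamma\{T>\tau\}\le e^{-\tau}$ for all $\tau\ge0$. In particular, $T$ is finite for $\gamma$-almost every initial condition.

ii) If $0<T(z_0)<\infty$, then

$$\|F(z(\tau))\|\to0\quad\text{and}\quad\operatorname{dist}(z(\tau),\mathbb S)\to0\qquad\text{as }\tau\uparrow T(z_0).$$

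The limit set is a connected subset of $\mathbb S$. If $\mathbb S$ is finite, then $z(\tau)$ converges in norm to a solution.

iii) For every $b\in\mathbb H$ and $\gamma$-almost every $\xi$, the solution starting at $b+\xi$ satisfies $\inf_\tau\operatorname{dist}(z(\tau),\mathbb S)=0$, and hence $\inf_\tau\|F(z(\tau))\|=0$.

**Proof**: Statement i) follows from Lemmas 1 and 3.

We next show that

$$r(z_j)\to0\quad\Longrightarrow\quad\text{a subsequence of }z_j\text{ converges in norm to a point of }\mathbb S. \tag{22}$$

By (17) the sequence is bounded, so we may assume $z_j\rightharpoonup z_*$. The vectors $F(z_j)$ are bounded, and $K^{1/2}F(z_j)\to0$. Since every $k_i$ is positive, $F(z_j)\rightharpoonup0$. Hence

$$\limsup_j\langle F(z_j),z_j-z_*\rangle=\limsup_j\langle F(z_j),z_j\rangle\le0.$$

By (A3), $z_j\to z_*$, and continuity gives $F(z_*)=0$. This proves (22), which also shows that $\mathbb S$ is compact.

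For ii), Lemma 2 implies that a solution starting in $\{r\ge\varepsilon\}$ remains in $\mathbb H\setminus\mathbb S$ for at least the time $\tau_\varepsilon=d_\varepsilon/(k_1M_\varepsilon)$. If $T(z_0)$ is finite, it follows that $r(z(\tau))<\varepsilon$ whenever $T(z_0)-\tau<\tau_\varepsilon$. Thus $r(z(\tau))\to0$. By (22), the orbit is relatively compact and all its limit points lie in $\mathbb S$. The limit set of a relatively compact continuous curve is nonempty and connected. This proves ii). Together with i), it also shows that $\mathbb S$ is nonempty.

For iii), fix $\varepsilon\in(0,1]$ and put $\mathbb U=\{r>\varepsilon\}$. Choose $n$ so large that $b'=b-P_nb$ satisfies $\|b'\|\le1/(2M_\varepsilon)$. On $\mathbb U$ we have

$$\operatorname{div}_{b'}w=1+\langle w,b'\rangle\ge\tfrac12 .$$

By Lemma 1, the lifetime in $\mathbb U$ is finite $\gamma_{b'}$-almost everywhere on $\mathbb U$, and hence $\gamma_b$-almost everywhere. A solution with finite lifetime in $\mathbb U$ either reaches $\{r\le\varepsilon\}$ or has $T<\infty$. In both cases $\inf_\tau r\le\varepsilon$. Take $\varepsilon=1,\frac12,\frac13,\dots$ and apply (22). ■

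**Remark 1**: The field in (15) is singular at $\mathbb S$, which allows arrival in finite time. Multiplying it by $\|F\|/(1+\|Kw\|^2)^{1/2}$ gives a field that extends continuously by zero to $\mathbb S$. Its speed is at most $\|F\|$. It has the same orbits, and the convergence then takes place as $\tau\to\infty$, as is customary in the VEM.

**Remark 2**: It suffices that the derivatives in (A1) be bounded on bounded sets. In that case replace $F$ by $\chi F+(1-\chi)z$, where $0\le\chi\le1$ is a smooth radial cutoff equal to one for $\|z\|\le R$ and zero for $\|z\|\ge R+1$. The new map satisfies (A1) and (A2). It has $r>1$ for $\|z\|\ge R$, so it has the same zeros, and (22) is unchanged.

### C. The compact formulation

The residual (12) of Problem 2 is used as it stands, and we put $\hat F=F$. For Problem 1 we need the a priori bound on which continuation methods usually rest [2][12].

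**Condition (B)**: Problem 1 is the member $s=1$ of a family of such problems, depending smoothly on $s\in[0,1]$, with a uniform linear growth bound and with residuals $F_s$. The map $F_0$ is affine with invertible derivative $F_0'$. All zeros of all the $F_s$ lie in a known ball $\|z\|<R_0$.

A controllable linear-quadratic problem is the natural choice for $s=0$. The bound in (B) includes the multiplier $\mu$. Choose a smooth radial function $\chi:\mathbb H\to[0,1]$ that equals one for $\|z\|\le R_0$ and zero for $\|z\|\ge R_0+1$, and put

$$\hat F(z)=(F_0')^{-1}F_{\chi(z)}(z). \tag{23}$$

For either problem, let $\hat E$ be the weight (14) formed with $\hat F$. The compact evolution equation is

$$\frac{\partial}{\partial\tau}\begin{bmatrix}u(t,\tau)\\ \mu(\tau)\end{bmatrix}=-K\int_0^\infty\hat E(\sigma,z)\,\operatorname{adj}\big(I+\sigma\hat F'(z)K\big)\hat F(z)\,\mathrm d\sigma, \tag{24}$$

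where the row for $\mu$ is absent in Problem 2. Only the controls and the terminal multipliers evolve. The states and costates are obtained by integration in $t$, and $\hat F'$ by integrating their linearized equations.

**Theorem 2**: Consider Problem 2, or Problem 1 under Condition (B). For $\gamma$-almost every initial condition, the solution of (24) tends to the set of extremals in a finite variation time $T$, and $\gamma\{T>\tau\}\le e^{-\tau}$. The controls approach this set in $L^2$, and the states and costates approach it uniformly in $t$. If there are finitely many extremals, the solution converges to one of them.

Moreover, for every initial guess and $\gamma$-almost every perturbation of it, the solution comes arbitrarily close to the set of extremals.

**Proof**: The state and costate are defined by Volterra equations. By the implicit function theorem they are smooth functions of $z$, and of $s$, with values in $C[t_0,t_f]$. Gronwall's inequality bounds these functions and their first two derivatives on bounded sets.

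In Problem 2, the coefficients of the differentiated equations are bounded independently of $z$. So $F'$ and $F''$ are globally bounded. By (12), each $\lambda_i$ and $\dot\lambda_i$ is also bounded independently of $z$. The Arzelà-Ascoli theorem shows that $F-I$ has relatively compact range. Hence (A1)-(A3) hold.

In Problem 1, $\dot x$ and $\dot\lambda$ are bounded in $L^2$ when $z$ is bounded. Then $B^{\mathrm T}\lambda$ is bounded in the Sobolev space $W^{1,2}$, so $F_s(z)-z$ ranges over a relatively compact set, uniformly in $s$. In particular $F_0'-I$ is compact. The same then holds for $(F_0')^{-1}-I$ and for $\hat F-I$, which gives (A3).

For $\|z\|\ge R_0+1$ we have $\hat F(z)=z+(F_0')^{-1}F_0(0)$, and this gives (A1) and (A2). By (B), a zero of $\hat F$ has $\|z\|<R_0$, where $\chi=1$. Thus $\hat F$ and $F_1$ have the same zeros.

Theorem 1 now applies in both cases. The statement on the states and costates follows from their Lipschitz dependence on $z$ on bounded sets. ■

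### D. Arbitrary definite conditions

Theorem 1 leaves an exceptional null set. We now show that no choice of finite-dimensional local equation removes it, even with higher derivatives and auxiliary variables.

Fix integers $d\ge2$, $l\ge0$ and $p\ge0$. Let $\mathbb B\subset\mathbb R^d$ and $\mathbb M\subset\mathbb R^l$ be the closed unit balls. Let $\mathcal F$ be the class of smooth maps $F:\mathbb R^d\to\mathbb R^d$ that equal the identity outside a compact subset of the interior of $\mathbb B$. These maps satisfy (A1)-(A3). Write $F^{[p]}=(F',\dots,F^{(p)})$.

**Definition 3**: A local solver is an equation

$$\frac{\mathrm d}{\mathrm d\tau}(z,m)=V\big(z,m,F(z),F^{[p]}(z)\big),\qquad(z,m)\in\mathbb B\times\mathbb M. \tag{25}$$

The function $V=(V_z,V_m)$ is independent of $F$, and it is defined and locally Lipschitz wherever its third argument is nonzero. It points inward in the following sense.

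i) $\langle V_m,m\rangle<0$ whenever $\|m\|=1$.

ii) When $F$ is the identity, $\langle V_z,z\rangle<0$ for $\|z\|=1$ and all $m\in\mathbb M$.

Equation (15) in $\mathbb R^d$ is a local solver with $l=0$ and $p=1$.

**Theorem 3**: For every local solver there exist $F\in\mathcal F$ and an initial state whose solution exists for all $\tau\ge0$ and satisfies $\inf_\tau\|F(z(\tau))\|>0$.

**Proof**: Suppose not. Any value and any derivatives at an interior point of $\mathbb B$ are attained by some $F\in\mathcal F$. A stationary solution with nonzero residual is excluded, so

$$V(z,m,y,\zeta)\ne0\qquad\text{whenever }\|z\|<1\text{ and }y\ne0. \tag{26}$$

Choose $0<\alpha<\beta<1$ such that the inequality in ii) holds for $\alpha\le\|z\|\le1$. Let $O(\theta)$ be the rotation through $\theta$ in the first two coordinates. Put

$$F_*(z)=O\big(\theta(\|z\|)\big)z,$$

where $\theta$ is smooth, equal to $0$ near $[0,\alpha]$, and equal to $2\pi$ near $[\beta,\infty)$. Then $F_*\in\mathcal F$ and $\|F_*(z)\|=\|z\|$. Denote the fields (25) for $F_*$ and for the identity by $V_*$ and $V_{\mathrm{id}}$.

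Let $\Sigma=\{\alpha\le\|z\|\le\beta\}\times\mathbb M$. Call a continuous nowhere-zero map $v:\Sigma\to\mathbb R^{d+l}$ *admissible* if

$$\langle v_z,z\rangle<0\ \text{ for }\|z\|\in\{\alpha,\beta\},\qquad\langle v_m,m\rangle<0\ \text{ for }\|m\|=1.$$

We compute the class of $V_*$ under homotopies through admissible maps in two ways.

*Step 1: $V_*$ is homotopic to $-(z,m)$.* Multiply $V_*$ by a smooth nonnegative function of $z$ that vanishes near $0$ and equals one for $\|z\|\ge\alpha/2$. Let $\Phi_t$ be the resulting forward flow.

An orbit starting in $\Sigma$ cannot leave through $\|z\|=\beta$ or $\|m\|=1$. By our supposition it cannot stay in $\Sigma$. So it enters $\{\|z\|<\alpha\}$, and then it remains there. Consequently $\Phi_t(X)\ne X$ for $X\in\Sigma$ and $t>0$. By compactness there is a time $t_*$ at which all these orbits lie in $\{\|z\|<\alpha\}$.

Consider the maps

$$X\mapsto\frac{\Phi_t(X)-X}{t},\qquad0<t\le t_*,$$

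which extend continuously to $V_*$ at $t=0$. They are admissible, because an orbit starting on any boundary face lies strictly inside the corresponding ball at all later times. After a positive rescaling, continue with $s\Phi_{t_*}(X)-X$, with $s$ decreasing from $1$ to $0$. These maps are admissible as well, and their $z$-components never vanish. The last one is $-X$.

*Step 2: $V_*$ is homotopic to $-(F_*(z),m)$.* Let $\zeta_0$ be the constant value of $F^{[p]}$ for the identity map. For $0\le s\le1$, set

$$v_s(z,m)=V\Big((1-s)z+sF_*(z),\ m,\ F_*(z),\ (1-s)F_*^{[p]}(z)+s\zeta_0\Big).$$

These maps do not vanish, by (26). They equal $V_{\mathrm{id}}$ for $\|z\|\in\{\alpha,\beta\}$, and they satisfy the condition on $m$ by i). So they are admissible.

We have $v_0=V_*$ and $v_1(z,m)=V_{\mathrm{id}}(F_*(z),m)$. The $z$-component of $v_1$ has negative inner product with $F_*(z)$. Hence the linear homotopy from $v_1$ to $-(F_*(z),m)$ is admissible.

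*Step 3: these two maps are not homotopic.* Let $\Gamma=\partial(\mathbb B\times\mathbb M)$, a topological sphere of dimension $D-1$, where $D=d+l$. Write its points as $(t\omega,m)$ with $\|\omega\|=1$ and $0\le t\le1$. On $\Gamma$, either $t=1$ or $\|m\|=1$. For admissible $v$ and $\varrho\in[\alpha,\beta]$, the formula

$$v^\varrho(t\omega,m)=t\,v(\varrho\omega,m)-(1-t)(0,m)$$

therefore defines a continuous map $\Gamma\to\mathbb R^D\setminus\{0\}$.

The maps $v^\alpha$ and $v^\beta$ belong to the convex set $\mathcal I$ of maps that point strictly inward on both faces $\|z\|=1$ and $\|m\|=1$. No member of $\mathcal I$ has a zero. Close the path $\varrho\mapsto v^\varrho$ by a segment in $\mathcal I$. The result is a loop of nowhere-zero maps, and its free homotopy class is unchanged by admissible homotopies of $v$.

For $v=-(z,m)$ the loop lies in $\mathcal I$, so it is contractible. For $v=-(F_*(z),m)$ we have $v^\varrho(z,m)=-(\varrho\,O(\theta(\varrho))z,\ m)$. Up to homotopy, radial projection and a fixed sign, this is the loop of self-maps of $S^{D-1}$ given by

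$$\operatorname{diag}(O(\theta),I_l),\qquad0\le\theta\le2\pi.$$

This loop is not contractible. For $D=2$, the image of any point has winding number one. For $D\ge3$, the loop generates $\pi_1(SO(D))$. The Hopf construction applied to the associated map $S^1\times S^{D-1}\to S^{D-1}$ then gives the nonzero element of $\pi_{D+1}(S^D)$; this is the nontriviality of the $J$-homomorphism on $\pi_1$ [28]. For a contractible loop the Hopf construction gives zero.

This contradicts Steps 1 and 2. ■

**Remark 3**: The displacement homotopy in Step 1 is a classical device of Krasnosel'skii [29]. Theorem 3 requires neither Lyapunov stability nor uniform convergence of the solver. It concerns general residuals, and does not apply to a subclass such as gradients.

**Remark 4**: Every $F\in\mathcal F$ arises from Problem 2. Take $N=d$, $\dot x_i=u_i$ on $[0,1]$, $x(0)=0$, $\ell_i=0$, and $\partial\varphi_i/\partial x_i=F_i(x)-x_i$. On constant controls, the residual (12) is then $F$.

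## IV. Illustrative Examples

The examples are treated analytically. The first compares (24) with the first evolution equation.

**Example 1**: Consider

$$\dot x=u,\qquad x(0)=0,\qquad J=-2\cos x(1)+\frac12\int_0^1u^2\,\mathrm dt.$$

This is Problem 2 with one player. Put $\bar u=\int_0^1u\,\mathrm dt$ and $\psi(\bar u)=\bar u+2\sin\bar u$. Then $F(u)=u+2\sin\bar u$, and the only extremal is $u=0$.

The functional decreased by the compact first evolution equation of [4], for fixed terminal time and no terminal constraint, is

$$\bar J=\int_0^1H_u^2\,\mathrm dt=\|u-\bar u\|^2+\psi(\bar u)^2.$$

At $\bar u=4\pi/3$ we have

$$\psi=4\pi/3-\sqrt3>0,\qquad\psi'=0,\qquad\psi''=\sqrt3>0.$$

Thus $u\equiv4\pi/3$ is a nondegenerate local minimum of $\bar J$ with positive value. Every continuous evolution along which $\bar J$ does not increase is trapped from an open set of initial controls, whatever gain is used.

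Now let the $e_i$ be the cosine basis, with $e_1\equiv1$ and $k_i=i^{-2}$. The operator $F'$ is diagonal, with entries $\psi'(\bar u),1,1,\dots$. The first component of (24) is

$$\frac{\mathrm d\bar u}{\mathrm d\tau}=-k_1\psi(\bar u)\int_0^\infty E(\sigma,u)\prod_{i\ge2}(1+\sigma k_i)\,\mathrm d\sigma.$$

The integral is positive, so $\bar u$ moves toward zero regardless of the sign of $\psi'$. By Theorem 2, $u$ converges to the optimal control from $\gamma$-almost every initial condition.

The second example verifies Condition (B) for nonlinearities of any size.

**Example 2**: Consider the performance index (7), with $\varphi=0$, subject to

$$\dot x=Ax+B\big(u+h(x,t)\big),\qquad x(t_0)=x_0,\qquad x(t_f)=x_f.$$

The pair $(A,B)$ is constant and controllable. The functions $h$, $(1+|x|)|h_x|$ and $\ell_x$ are bounded. Define the family in (B) by replacing $h$ and $\ell$ with $sh$ and $s\ell$. Then $F_0$ is affine, and controllability makes $F_0'$ invertible.

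At a zero of $F_s$,

$$u=-B^{\mathrm T}\lambda,\qquad\dot\lambda=-A^{\mathrm T}\lambda+s\,h_x^{\mathrm T}u-s\,\ell_x,\qquad\lambda(t_f)=\mu.$$

Fix a trajectory $(\tilde x,\tilde u)$ of the linear system from $x_0$ to $x_f$. The function $\lambda^{\mathrm T}(x-\tilde x)$ vanishes at both ends. Integrating its derivative gives

$$\|u\|^2=\int_{t_0}^{t_f}\Big(u^{\mathrm T}\big(\tilde u-sh+s\,h_x(x-\tilde x)\big)-s\,\ell_x^{\mathrm T}(x-\tilde x)\Big)\mathrm dt.$$

Here $h_x(x-\tilde x)$ is bounded, and $\|x-\tilde x\|_\infty\le c(1+\|u\|)$. So $\|u\|^2\le c(1+\|u\|)$, which bounds $u$ uniformly in $s$.

The costate equation now shows that $\lambda(t)-e^{A^{\mathrm T}(t_f-t)}\mu$ is bounded. Therefore $B^{\mathrm T}e^{A^{\mathrm T}(t_f-t)}\mu$ is bounded in $L^2$, and controllability bounds $\mu$. All the constants are computable from the data. Thus (B) holds, and (24) reaches the set of feasible extremals from almost every initial control and multiplier.

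## V. CONNECTIONS TO THE CLASSIC ITERATION METHODS

Apart from the scalar weight $\Lambda$, the integrand in (15) is the direction

$$-K(I+\sigma F'K)^{-1}F.$$

Multiplied by $\sigma$, this is the linearly implicit Euler step for $\mathrm dz/\mathrm d\tau=-KF$, which for $F=\nabla J$ is the Levenberg-Marquardt step [30]. At $\sigma=0$ it is the gradient direction. In finite dimensions, when $F'$ is invertible, the step tends to the Newton step as $\sigma\to\infty$. Equation (15) thus combines the two mechanisms compared in [4] with all intermediate ones. The weights may be negative, and the residual may increase along a solution.

For computation, restrict the problem to $P_n\mathbb H$ and put $F_n=P_nF$. Let $w_n$ and $r_n$ be given by (15) and (16) on this subspace, and let $\gamma^n$ be the corresponding marginal of $\gamma$. The adjugate is now a polynomial in $\sigma$. So $w_n$ is a finite combination of the scalar moments $\int_0^\infty\sigma^iE\,\mathrm d\sigma$, and no inverse is required. The explicit Euler iteration is

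$$z_{j+1}=z_j+hKw_n(z_j). \tag{27}$$

**Theorem 4**: Assume (A1) and (A2), and let $0<\varepsilon\le1$. There is $h_\varepsilon>0$, independent of $n$, with the following property. Take $0<h\le h_\varepsilon$, draw $z_0$ from $\gamma^n$, and stop (27) at the first index $j_*$ with $r_n(z_{j_*})\le\varepsilon$. Then

$$\operatorname{Prob}\{j_*>j\}\le e^{-jh/2},\qquad r(z_{j_*})\le\varepsilon+\sqrt{k_{n+1}}\,\big(\|F(0)\|+LR\big), \tag{28}$$

where $k_{n+1}=0$ if $n=\dim\mathbb H$.

**Proof**: The map $F_n$ satisfies (A1) and (A2) with the same $L$ and $R$, and $\|F_n(0)\|\le\|F(0)\|$. Hence Lemma 2 holds with constants $M=M_\varepsilon$ and $d_\varepsilon$ that do not depend on $n$. Choose $h_\varepsilon$ so that

$$2h_\varepsilon k_1M\le d_\varepsilon,\qquad h_\varepsilon M\operatorname{tr}K\le\tfrac12,\qquad h_\varepsilon M^2\big((\operatorname{tr}K)^2+\tfrac12k_1\big)\le\tfrac12.$$

Let $\mathbb U=\{r_n>\varepsilon\}$ and $\Theta(z)=z+hKw_n(z)$.

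The map $\Theta$ is injective on $\mathbb U$. Indeed, if $\Theta(z)=\Theta(z')$, then $\|z-z'\|\le2hk_1M\le d_\varepsilon$. By Lemma 2, the segment between the two points lies in $\{r_n\ge\varepsilon/2\}$. Hence $\|z-z'\|\le hk_1M\|z-z'\|\le\frac12\|z-z'\|$, and $z=z'$.

The Jacobian of $\Theta$ with respect to $\gamma^n$ is

$$\det(I+hKw_n')\,\exp\Big(-h\langle w_n,z\rangle-\frac{h^2}{2}\langle w_n,Kw_n\rangle\Big).$$

If the trace norm $\|Y\|_1$ is at most $\frac12$, the logarithmic series gives $\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_1^2$. By Lemma 3, the logarithm of the Jacobian on $\mathbb U$ is therefore at least

$$h\operatorname{div}_0w_n-h^2M^2\big((\operatorname{tr}K)^2+\tfrac12k_1\big)\ge h/2.$$

Let $\mathbb U_j=\{z_0:j_*>j\}\subset\mathbb U$. Since $\Theta(\mathbb U_{j+1})\subset\mathbb U_j$, a change of variables gives $e^{h/2}\gamma^n(\mathbb U_{j+1})\le\gamma^n(\mathbb U_j)$. This proves the first inequality in (28).

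At the final point $z=z_{j_*}$, we have $\|z\|<R$ by (17), and $\langle F,z\rangle=\langle F_n,z\rangle\le\varepsilon$. Also $\|K^{1/2}F\|\le\varepsilon+\sqrt{k_{n+1}}\|F\|$. These give the second inequality. ■

If (A3) also holds, (22) converts a small value of $r$ into a small distance from $\mathbb S$. Any prescribed accuracy is then obtained, for all sufficiently large $n$, in an expected number of steps that is bounded independently of $n$. The constant $M_\varepsilon$ in our proof can be exponentially large in a power of $1/\varepsilon$. Exponential worst-case costs are already known for finite-dimensional fixed point problems given by function evaluations [31].

## VI. Conclusion

An evolution equation has been constructed whose Gaussian divergence equals one at every point that is not a solution. For smooth coercive residuals of class $(S)_+$ with bounded derivatives, this identity forces almost every trajectory to reach the solution set, with a time bound that is independent of the problem and of the dimension. The result provides extremals for the differential games of Problem 2, and for terminally constrained OCPs under Condition (B). Its Euler discretization has a step count that does not deteriorate under Galerkin refinement. For general residuals in two or more unknowns, no inward-pointing finite-dimensional local solver converges from every state. The goal of arbitrary definite conditions set by the VEM is thus attained up to a null set, and within that class of solvers the exceptional set cannot always be empty.

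## References

[1] J. T. Betts, "Survey of numerical methods for trajectory optimization," *J. Guid. Control Dyn.*, vol. 21, pp. 193-207, 1998.

[2] E. Trélat, "Optimal control and applications to aerospace: some results and challenges," *J. Optim. Theory Appl.*, vol. 154, pp. 713-758, 2012.

[3] S. Zhang et al., "A variation evolving method for optimal control," arXiv:1703.10263, 2017.

[4] S. Zhang, F. Liao, and W.-Q. Qian, "Compact formulation of the first evolution equation for optimal control computation," arXiv:1804.02980, 2018.

[5] S. Zhang, F. Liao, and K.-F. He, "The third evolution equation for optimal control computation," arXiv:1802.04663, 2018.

[6] C. Esteve-Yagüe, R. Tsai, and S. Osher, "When does least-squares residual minimization solve a differential equation?" arXiv:2609.35716, 2026.

[7] A. Scagliotti, "A gradient flow equation for optimal control problems with end-point cost," arXiv:2107.00556, 2021.

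[8] H. Yan, X. Yang, and J. Zhang, "A globally convergent flow for time-dependent mean field games and a solver-agnostic framework for inverse problems," arXiv:2603.10336, 2026.

[9] F. H. Branin, "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations," *IBM J. Res. Dev.*, vol. 16, pp. 504-522, 1972.

[10] S. Smale, "A convergent process of price adjustment and global Newton methods," *J. Math. Econ.*, vol. 3, pp. 107-120, 1976.

[11] D. Keenan, "Further remarks on the global Newton method," *J. Math. Econ.*, vol. 8, pp. 159-165, 1981.

[12] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, "Finding zeroes of maps: homotopy methods that are constructive with probability one," *Math. Comp.*, vol. 32, pp. 887-899, 1978.

[13] K. Kamiya, "A globally stable price adjustment process," *Econometrica*, vol. 58, pp. 1481-1485, 1990.

[14] P. J.-J. Herings, "Universally converging adjustment processes: a unifying approach," *J. Math. Econ.*, vol. 38, pp. 341-370, 2002.

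[15] D. G. Saari and C. P. Simon, "Effective price mechanisms," *Econometrica*, vol. 46, pp. 1097-1125, 1978.

[16] J. S. Jordan, "Locally stable price mechanisms," *J. Math. Econ.*, vol. 11, pp. 235-259, 1983.

[17] J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove, "An impossibility theorem in game dynamics," *Proc. Natl. Acad. Sci. USA*, vol. 120, 2023.

[18] A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras, "Homological barriers to stable learning of first-order Nash equilibria," arXiv:2611.11693, 2026.

[19] O. Biggar, C. Papadimitriou, and G. Piliouras, "On the complexity of learning Nash equilibria," arXiv:2602.16016, 2026.

[20] Q. Wang, "Polynomial-time continuous updates for global Nash convergence in finite games," arXiv:2612.00811, 2026.

[21] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, pp. 161-168, 2001.

[22] F. Nazarov, M. Sodin, and A. Volberg, "Transportation to random zeroes by the gradient flow," *Geom. Funct. Anal.*, vol. 17, pp. 887-935, 2007.

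[23] R. Ramer, "On nonlinear transformations of Gaussian measures," *J. Funct. Anal.*, vol. 15, pp. 166-187, 1974.

[24] A. B. Cruzeiro, "Équations différentielles sur l'espace de Wiener et formules de Cameron-Martin non-linéaires," *J. Funct. Anal.*, vol. 54, pp. 206-227, 1983.

[25] E. Getzler, "Degree theory for Wiener maps," *J. Funct. Anal.*, vol. 68, pp. 388-403, 1986.

[26] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.

[27] F. E. Browder, "Fixed point theory and nonlinear problems," *Bull. Amer. Math. Soc.*, vol. 9, pp. 1-39, 1983.

[28] G. W. Whitehead, "On the homotopy groups of spheres and rotation groups," *Ann. of Math.*, vol. 43, pp. 634-640, 1942.

[29] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[30] D. J. Higham, "Trust region algorithms and timestep selection," *SIAM J. Numer. Anal.*, vol. 37, pp. 194-210, 1999.

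[31] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, pp. 379-416, 1989.
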